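# Exact Revenue Maximization over Deterministic Adword Auctions Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the revenue maximizing deterministic dominant strategy auction for advertising slots when each advertiser has a private value for every slot. We show that no algorithm solves this problem exactly. Take two independent bidders, a fixed (large) number of slots, and prior densities that are piecewise constant on rational polytopes. It is then undecidable whether the optimal expected revenue reaches a given rational number. Next, we construct a single instance with such priors in which the optimal revenue is rational and is attained, but no optimal mechanism is computable. For no optimal mechanism can an algorithm even approximate the allocation probabilities to every requested accuracy. The proofs use the freedom that incentive compatibility leaves in the boundary between two competing bidders. The results concern exact optimality and do not cover mechanisms that sell lotteries.

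## 1 Introduction

Search engines sell the advertising slots on a result page by auction. Each advertiser receives at most one slot and pays for the clicks it generates. If the value of a click does not depend on the slot, each advertiser has one private number, and the theory of Myerson (1981) gives the optimal auction. If the value does depend on the slot, the search engine faces the standard problem of selling several goods to unit-demand bidders.

Iyengar and Kumar (2006) studied deterministic dominant strategy mechanisms for this model. They described these mechanisms by bidder-dependent slot prices, and observed that two bidders can be separated by a nonlinear monotone curve, so that affine maximizers do not exhaust the class. They then wrote revenue maximization as a stochastic program over price functions, their program (12), which they expected to be computationally hard.

One might still hope for a characterization of the optimal auction from which any instance could be solved, given enough time. We show that there is none. Call a prior *polyhedral* if its density takes finitely many rational values and is piecewise constant on rational polytopes. Our contributions are as follows.

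(a) For two independent bidders with polyhedral priors and a fixed number of slots, it is undecidable whether the optimal deterministic revenue is at least a given rational number. See Theorem 1.

(b) There is an instance with two independent bidders and polyhedral priors in which optimal deterministic mechanisms exist, but none is computable. See Theorem 2.

(c) To prove these results, we show that the monotone curves separating two bidders can be forced to solve systems of functional equations that encode Diophantine equations. The bidders only need to compete for one slot. See § 3 and § 5.

Two bidders is the smallest possible number. With one bidder and a polyhedral prior, revenue is a piecewise polynomial function of the prices, and the decision procedure of Tarski (1951) applies. A continuum of types is also necessary, since finite type sets allow only finitely many allocation rules.

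The results have limits. They do not rule out approximating the optimal revenue, and they do not apply to randomized or Bayesian mechanisms. The number of slots is a large constant. Our densities have jumps and bounded support, whereas Iyengar and Kumar work with smooth positive densities.

We review earlier work in § 1.1 and give the model in § 2. In § 3 we introduce threshold games and encode Diophantine sets in them. In § 4 we build a single bidder with a prescribed set of optimal prices. We combine two such bidders in § 5 and conclude in § 6.

### 1.1 Previous Literature

The known hardness results for optimal auctions concern finite, and hence decidable, problems. Conitzer and Sandholm (2002) prove NP-completeness for deterministic mechanism design in abstract settings. Briest (2008) and Chen et al. (2014) prove hardness of pricing for one unit-demand buyer. Papadimitriou and Pierrakos (2011) study deterministic auctions of one item to correlated bidders. They optimize over monotone curves for two bidders and prove hardness for three. Daskalakis et al. (2014) prove #P-hardness for one additive buyer. We know of no earlier undecidability result for optimal auctions with a fixed number of bidders and goods and finitely parametrized priors.

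On the positive side, Cai et al. (2012) compute nearly optimal Bayesian mechanisms for explicitly listed types. Daskalakis et al. (2017) characterize optimal mechanisms for one additive buyer by duality. Yao (2017) and Liu et al. (2026) solve dominant strategy problems with two-point values, and Yin (2026) constructs optimal Bayesian auctions for uniform values. Richter and Wong (1999) show that a competitive equilibrium can be noncomputable, but their economies are specified by general computable functions.

Several of our tools are borrowed. The reduction from Hilbert's tenth problem to sign questions about weighted automata is classical (Salomaa and Soittola (1978)). Culik and Karhumäki (1994) use such automata to define real functions, and Dube (1993) proves undecidability for self-affine sets. Hanf (1974) and Myers (1974) use recursively inseparable sets to obtain finite systems that have only noncomputable solutions. The new step is to force such systems on an auction through revenue maximization alone.

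**Notation**

We write $\mathbb N=\{0,1,\dots\}$ and $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. The index $-i$ denotes the opponent of bidder $i$. A *semilinear* set is a finite union of rational polytopes, each given by linear inequalities. We use the convention $\infty\cdot 0=0$.

## 2 Adword Auction Model

There are two bidders and $m$ slots. Bidder $i$ has a private value $v_{ij}\ge0$ per click in slot $j$, and a known rational click-through rate $c_{ij}>0$. Replacing $v_{ij}$ by $c_{ij}v_{ij}$ preserves the class of priors defined below. We therefore set $c_{ij}=1$, and our results hold for any fixed positive rational rates.

A deterministic mechanism consists of Borel allocation and payment rules. Each bidder receives at most one slot and each slot goes to at most one bidder. We write $X_{ij}(\mathbf v)=1$ if bidder $i$ receives slot $j$. Slots may remain empty. To obtain the convention that every slot is filled, add $m$ advertisers whose values are surely zero and give them the leftover slots for free. This does not change the optimal revenue.

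We require dominant strategy incentive compatibility (IC) and ex-post individual rationality (IR). Let $0$ denote the null option, with value and price zero. We use the following form of the taxation principle (Iyengar and Kumar (2006), Lemma 1 and the normalization after it). Without loss of revenue, an IC and IR mechanism offers bidder $i$ prices $\mathbf p^i(\mathbf v_{-i})\in[0,\infty]^m$, assigns her an option in

$$\operatorname*{argmax}_{0\le j\le m}\ \{v_{ij}-p^i_j(\mathbf v_{-i})\},\tag{1}$$

and charges its price. Conversely, every feasible mechanism of this form is IC and IR.

### 2.1 Revenue maximization

**Definition 1.** A *population* is a measure on $\mathbb R^m_+$ whose density is a finite sum of positive rational multiples of indicators of rational polytopes. A *polyhedral prior* is a population of total mass one.

The two types are drawn independently from polyhedral priors. Let $\mathrm{OPT}$ be the supremum of the expected revenue over deterministic IC and IR mechanisms.

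**Definition 2.** A mechanism is *computable* if some algorithm, given a slot $j$, rational polytopes $K_1,K_2$ and a rational $\varepsilon>0$, returns
$$\Pr[\mathbf v_1\in K_1,\ \mathbf v_2\in K_2,\ X_{1j}(\mathbf v)=1]$$
to within $\varepsilon$.

This is a weak requirement. It holds whenever a program that reads the binary digits of the bids halts with the correct allocation for almost every profile. Indeed, one can run that program on longer and longer prefixes until the dyadic boxes on which it has halted have probability at least $1-\varepsilon$.

**Theorem 1.** *There is a constant $m$ with the following property. No algorithm decides, given polyhedral priors for two independent bidders on $m$ slots and a rational number $R$, whether $\mathrm{OPT}\ge R$. The set of inputs with $\mathrm{OPT}\ge R$ is not even recursively enumerable.*

**Theorem 2.** *There are polyhedral priors for two independent bidders such that $\mathrm{OPT}$ is rational and is attained, but no deterministic IC and IR mechanism attaining it is computable.*

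We use two results from computability theory. First, every recursively enumerable subset of $\mathbb N$ has the form

$$\{e\in\mathbb N:\ \varphi(e,k_1,\dots,k_r)=0\text{ for some }k_1,\dots,k_r\in\mathbb N\}\tag{2}$$

for an integer polynomial $\varphi$. This is the theorem of Matiyasevich, Davis, Putnam and Robinson; see Davis (1973). Second, there are disjoint recursively enumerable sets $A,B$ such that no recursive set contains $A$ and is disjoint from $B$; see Rogers (1967).

## 3 Threshold games

Suppose that exactly one of two bidders must receive a certain slot. The type of bidder 1 consists of a *row* $s$ and a number $x\in(0,1)$. The type of bidder 2 consists of a *column* $t$ and a number $y\in(0,1)$. Each bidder wins when her number exceeds a threshold that depends on the opponent's type.

**Definition 3.** A *threshold game* consists of a finite set $S$ of rows, a finite set $T$ of columns, and semilinear sets $P_t\subseteq[0,1]^S$ for $t\in T$ and $Q_s\subseteq[0,1]^T$ for $s\in S$. A *solution* consists of dense sets $\mathcal X_s,\mathcal Y_t\subseteq(0,1)$ and vectors $\theta(t,y)\in P_t$ and $\eta(s,x)\in Q_s$ such that

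$$\big(x-\theta_s(t,y)\big)\big(y-\eta_t(s,x)\big)\le0\qquad\text{for all } s,\ t,\ x\in\mathcal X_s,\ y\in\mathcal Y_t.\tag{3}$$

A solution is *full* if every $\mathcal X_s$ and $\mathcal Y_t$ equals $(0,1)$ and the maps are Borel. A game is *uniform* if all $P_t$ equal one nonempty set $P$ and all $Q_s$ equal one nonempty set $Q$.

The *size* of a game is its total number of rows, columns, polytopes and inequalities.

**Example 1.** Take one row, one column and $P=Q=[0,1]$. Every increasing bijection $\theta$ of $(0,1)$ gives a solution, with $\eta=\theta^{-1}$. This is the freedom behind the non-affine mechanism of Iyengar and Kumar (2006, Example 1). In a general game, the sets $P_t$ relate the values of several such curves and the sets $Q_s$ relate the values of their inverses. ∎

**Lemma 1.** *Parts (a) and (b) hold for every solution.*

(a) *Each $\theta_s(t,\cdot)$ is nondecreasing. For every $y\in[0,1)$, the right limit $\theta^+(t,y)$ along $\mathcal Y_t$ exists and lies in $P_t$.*

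(b) *Let $0\le a\le b-1$. If every $\eta\in Q_s$ satisfies $\eta_{t'}=\operatorname{clip}(b\eta_t-a)$, then*
$$\theta_s^+(t',y)=\theta_s^+\big(t,(a+y)/b\big)\qquad\text{for all }y\in[0,1).$$

(c) *Conversely, let $\theta_s(t,\cdot)$ be nondecreasing on $(0,1)$, and let $\eta_t(s,x)$ be the length of $\{y:\theta_s(t,y)<x\}$. Then (3) holds for all $x,y\in(0,1)$.*

**Proof:** By (3), $x<\theta_s(t,y)$ implies $\eta_t(s,x)\le y$, and $x>\theta_s(t,y)$ implies $\eta_t(s,x)\ge y$.

Suppose $y<y'$ and $\theta_s(t,y)>\theta_s(t,y')$. A point $x\in\mathcal X_s$ strictly between these values gives $y'\le\eta_t(s,x)\le y$, a contradiction. Since $P_t$ is closed, (a) follows.

For (b), take $y\in\mathcal Y_{t'}$ and $y'\in\mathcal Y_t$. If $\theta_s(t',y)<\theta_s(t,y')$, a point $x$ between them gives $\eta_{t'}\ge y>0$ and $\eta_t\le y'$. Hence $y'\ge(a+y)/b$. If $\theta_s(t',y)>\theta_s(t,y')$, we get $\eta_{t'}\le y<1$ and $\eta_t\ge y'$. Hence $y'\le(a+y)/b$. Thus $\theta_s(t',y)$ lies between the left and right limits of $\theta_s(t,\cdot)$ at $(a+y)/b$. Taking right limits proves (b).

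For (c), the set $\{y:\theta_s(t,y)<x\}$ is an initial interval. It contains $y$ when $x>\theta_s(t,y)$, and it does not when $x<\theta_s(t,y)$. ∎

### 3.1 Uniform games

The games that we can realize by auctions are uniform, because under independence a bidder's prior does not depend on her opponent's type. The next lemma shows that this is no restriction.

**Lemma 2.** *From a threshold game one can compute a uniform game with additional rows and columns, whose size is bounded by a function of the original size, such that:*

(a) *every full solution of the original game extends to a full solution of the uniform game;*

(b) *every solution of the uniform game restricts to a solution of the original game.*

**Proof:** Add a column $\bar s$ for each $s\in S$, and put $O=T\cup\{\bar s:s\in S\}$. Let $N=|O|+1$, and fix a bijection $\operatorname{num}:O\to\{2,\dots,N\}$. Add rows $\mu_1,\dots,\mu_N$ and columns $\omega_1,\dots,\omega_N$. For every pair outside $S\times T$ we prescribe a winner:

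- $\mu_j$ beats $\omega_i$ if and only if $i=j$;
- $\mu_j$ beats $o\in O$ if and only if $j\le\operatorname{num}(o)$;
- $s\in S$ beats $\bar s$, and loses to every other new column.

A win for the row is encoded by $\theta_{\rm row}=0$ and $\eta_{\rm column}=1$. A loss is encoded by $\theta_{\rm row}=1$ and $\eta_{\rm column}=0$.

For each column $t$, old or new, let $P'_t$ be the set of vectors that have the entries prescribed for that column and, if $t\in T$, whose restriction to $S$ lies in $P_t$. Define $Q'_s$ for each row in the same way. Let $P=\bigcup_tP'_t$ and $Q=\bigcup_sQ'_s$. The prescribed entries satisfy (3), which proves (a).

For (b), note that if both thresholds in (3) belong to $\{0,1\}$, they must encode the same winner. All vectors of $P$ have binary $\mu$-coordinates. All vectors of $Q$ have binary coordinates at the new columns.

Choose one point in each row $\mu_j$ and each column $\omega_i$, and consider the $N\times N$ matrix of wins for the rows.

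- Every vector of $P$ lets at least one $\mu$-row win. Only the vectors in the sets $P'_{\omega_i}$ let exactly one win.
- Every vector of $Q$ lets at most one $\omega$-column lose. Only the vectors in the sets $Q'_{\mu_j}$ let exactly one lose.

The number of wins is therefore both at least $N$ and at most $N$, and the matrix is a permutation matrix. Hence the chosen points of the $\mu$-rows use each of the singletons $Q'_{\mu_1},\dots,Q'_{\mu_N}$ exactly once. The chosen points of the $\omega$-columns use vectors from $\bigcup_iP'_{\omega_i}$.

Now take any point $y$ of a column $o\in O$. It loses to exactly $\operatorname{num}(o)$ of the chosen points in the $\mu$-rows. So $\theta(o,y)$ has exactly $\operatorname{num}(o)$ zeros among its $\mu$-coordinates, which forces $\theta(o,y)\in P'_o$.

Finally, take any point $x$ of a row $s\in S$. It loses to all the chosen points of the $\omega$-columns, so $\eta(s,x)\in Q'_{s'}$ for some $s'\in S$. By the previous paragraph it beats the points of column $\bar s$. Hence $s'=s$. ∎

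### 3.2 Diophantine sets and monotone functions

Let $\varphi,\psi$ be integer polynomials in $k_0,\dots,k_r$, and let $A,B$ be the sets they define through (2). Let $\Delta\ge1$ bound the degrees of $\varphi^2$ and $\psi^2$. Put
$$\rho=2^{-\Delta},\qquad b=r+2,\qquad y_a=(a+y)/b\quad(a=0,\dots,r+1).$$
For a polynomial $f$ and $a\le r$, let $\sigma_af$ be the polynomial obtained by replacing $k_a$ with $k_a+1$.

The unknowns are nondecreasing functions from $[0,1)$ to $[0,1]$. They are called $I$, $G$, and $F_f$ for each monomial $f$ of degree at most $\Delta$. We extend the notation $F_f$ linearly to polynomials of degree at most $\Delta$. Consider the following conditions on functions of $y\in[0,1)$.

(C1) $bI(y_a)=a+I(y)$ for $0\le a\le r+1$.

(C2) For every monomial $f$, the functions $bF_f(y_a)-\rho F_{\sigma_af}(y)$ for $0\le a\le r$, and the function $bF_f(y_{r+1})-f(\mathbf 0)I(y)$, are constant.

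(C3) $bG(y_a)-\rho G(y)$ is constant for $1\le a\le r$.

(C4) $F_{\varphi^2-1}+G$ and $F_{\psi^2}-G$ are nondecreasing.

For a word $w$ over $\{0,\dots,r\}$, let $\mathbf k(w)$ be its vector of letter counts. Let $J_w$ be the half-open interval of numbers whose base-$b$ expansion begins with $w$ followed by the digit $r+1$. These intervals are disjoint and cover $[0,1)$ up to a null set. We write $J(e)$ for the interval of the word consisting of $e$ zeros.

**Lemma 3.**

(a) *Suppose (C1)–(C4) hold. If $e\in A$, all difference quotients of $G$ on $J(e)$ are at least $\rho^e$. If $e\in B$, then $G$ is constant on $J(e)$. In particular, $A\cap B=\emptyset$.*

(b) *If $A\cap B=\emptyset$, then (C1)–(C4) can be satisfied.*

**Proof:** (a) Condition (C1) gives $\sup|I(y)-y|\le b^{-1}\sup|I(y)-y|$, so $I(y)=y$. The map $y\mapsto y_a$ takes $J_w$ onto $J_{aw}$. By (C2) and induction on $|w|$, the function $F_f$ is affine on $J_w$ with slope $\rho^{|w|}f(\mathbf k(w))$.

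Given $k_1,\dots,k_r$, let $w=1^{k_1}\cdots r^{k_r}0^e$. By (C3), the difference quotients of $G$ on $J_w$ are $\rho^{|w|-e}$ times the corresponding quotients on $J(e)$. By (C4), every difference quotient of $G$ on $J(e)$ is therefore at least $\rho^e\big(1-\varphi(e,k_1,\dots,k_r)^2\big)$ and at most $\rho^e\psi(e,k_1,\dots,k_r)^2$. Choosing a root of $\varphi$ or of $\psi$ gives the claim.

(b) Let $I(y)=y$. For a monomial $f$, let $F_f$ be the integral from $0$ of the function equal to $\rho^{|w|}f(\mathbf k(w))$ on each $J_w$. This integrand lies in $[0,1]$, because $0\le f(\mathbf k(w))\le2^{\Delta|w|}$. Let $G$ be the integral of the function equal to $\rho^{|w|}\mathbf 1[k_0(w)\in A]$ on $J_w$. Condition (C1) is clear, and differentiation verifies (C2) and (C3).

For (C4), we need $1-\varphi(\mathbf k)^2\le\mathbf 1[k_0\in A]\le\psi(\mathbf k)^2$ for all $\mathbf k\in\mathbb N^{r+1}$. The first inequality holds because $\varphi$ is integer valued and vanishes only when $k_0\in A$. The second holds because $\psi$ is integer valued and vanishes only when $k_0\in B$, in which case $k_0\notin A$. ∎

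We now express these conditions as a game. Its columns are $*,0,\dots,r+1$. Each unknown function $U$ has two rows, $U$ and $U'$. In column $a$, the thresholds $\theta_U$ and $\theta_{U'}$ will represent $U(y)$ and $U(y_a)$.

Conditions (C2)–(C4) say that finitely many linear forms $\ell$ in these quantities are nondecreasing in $y$, since a form is constant exactly when it and its negative are both nondecreasing. Each form belongs to one digit $a$; we assign those of (C4) to the digit $0$. Add one row for each form. Choose a rational $\delta>0$ such that every $\frac12+\delta\ell$ takes values in $[0,1]$ on the unit cube. Within the appropriate unit cubes, define

$$\begin{aligned}
P_*&=\{\theta:\ \theta_U=\theta_{U'}\text{ for all }U\},\\
P_a&=\{\theta:\ b\theta_{I'}=a+\theta_I,\ \ \theta_\ell=\tfrac12+\delta\ell(\theta)\text{ for all forms }\ell\text{ of digit }a\},\\
Q_U&=\{\eta:\ \eta_a=\eta_*\text{ for all }a\},\\
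Q_{U'}&=\{\eta:\ \eta_a=\operatorname{clip}(b\eta_*-a)\text{ for all }a\}.
\end{aligned}$$

Let each $Q_\ell$ be the whole cube. The size of this game is bounded in terms of $r$ and $\Delta$.

**Lemma 4.** *In every solution of this game, the functions $U(y)=\theta_U^+(*,y)$ satisfy (C1)–(C4), and so $A\cap B=\emptyset$. If $A\cap B=\emptyset$, the game has a full solution.*

**Proof:** Lemma 1(b) and the definition of $P_*$ give $\theta_U^+(a,y)=U(y)$ and $\theta_{U'}^+(a,y)=U(y_a)$. By Lemma 1(a), $\theta^+(a,y)\in P_a$ and each $\theta^+_\ell(a,\cdot)$ is nondecreasing. These are conditions (C1)–(C4).

Conversely, take the functions from Lemma 3(b). Set $\theta_U(t,y)=U(y)$ for all $t$, $\theta_{U'}(*,y)=U(y)$ and $\theta_{U'}(a,y)=U(y_a)$. Set $\theta_\ell=\frac12+\delta\ell$ in the column of $\ell$, and $\theta_\ell=\frac12$ elsewhere. All thresholds are nondecreasing and $\theta(t,y)\in P_t$. Define $\eta$ by Lemma 1(c). The set $\{y:U(y)<x\}$ is an initial interval of length $\eta_*$, so $\{y:U(y_a)<x\}$ has length $\operatorname{clip}(b\eta_*-a)$. Hence $\eta(s,x)\in Q_s$ for every row. ∎

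## 4 Monopoly pricing

This section concerns a single bidder. We build a prior whose optimal price vectors represent a given semilinear set.

**Lemma 5.** *From a nonempty semilinear set $P\subseteq[0,1]^S$ one can compute a rational quadratic polynomial $q\ge0$ on a cube $[0,1]^D$, with $S\subseteq\{1,\dots,D\}$, whose zero set projects onto $P$. The projection has a Borel section, and $|\partial q/\partial z_j|\le1$ on the cube. The dimension $D$ is $|S|$ plus the number of polytopes and inequalities of $P$.*

**Proof:** Introduce a variable $\pi_i\in[0,1]$ for each polytope, and the equation $\sum_i\pi_i=1$. For each inequality $h(\theta)\le0$ of polytope $i$, introduce a variable $\zeta\in[0,1]$ and the equation $h(\theta)+2K\zeta=K(1-\pi_i)$, where $K>0$ is a rational bound for $|h|$ on the cube. If $\pi_i=0$, this equation is always solvable. If $\pi_i=1$, it is solvable exactly when $h(\theta)\le0$.

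Let $q$ be a small positive multiple of the sum of $\sum_i\pi_i(1-\pi_i)$ and the squared residuals of all these equations. Choosing the first polytope that contains $\theta$ gives the section. ∎

We also use the fact that the maximum of a rational quadratic on a cube is rational and computable. A maximizer is a stationary point of the restriction to some face. Stationarity is a rational linear system, and the polynomial is constant on its solution set.

### 4.1 Populations with prescribed revenue

The slots are a *shared slot* $\star$, the bidder's *own slots* $1,\dots,D,0',1',\dots,D'$, and any number of further slots. Fix an integer $H\ge10$. For $\mathbf z\in[0,1]^D$ and $z_0=0$, the *standard prices* $\mathbf p(\mathbf z)$ are

$$p_\star=H,\qquad p_j=20j-z_j,\qquad p_{j'}=p_j+10\qquad(0\le j\le D),\tag{4}$$

with infinite prices on the further slots. Let $\bar p_j=20j$ and $\bar p_{j'}=20j+10$. A price vector is *regular* if every slot costs at least $2$. At regular prices, nobody buys a slot that she values at most $1$. Ties have measure zero in any population.

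Let $\tau$ be a continuous, nonincreasing, piecewise quadratic function with rational data, equal to a positive constant on $(-\infty,0]$ and to zero for large arguments. Let $j$ be the null option or an own slot, and let $l$ be a different own slot. The *pair population* $(j,l,\tau)$ has total mass $\tau(0)$ and consists of the following independent parts.

- The value $v_j$ is uniform on $[\bar p_j+1,\bar p_j+2]$, except that $v_0=0$.
- With $\xi=v_l-v_j$, the pair $(\xi,v_\star)$ is uniform on the region under the graph of $|\tau'|/\sup|\tau'|$.
- All other values are uniform on $[0,1]$.

The region is a finite union of rational trapezoids, so this is a population. It has $v_\star\le1$, and the mass of $\{\xi\ge t\}$ is $\tau(t)$. At regular prices with $p_j\le\bar p_j$, every type chooses $j$ or $l$, and the revenue is

$$\tau(0)\,p_j+(p_l-p_j)\,\tau(p_l-p_j).\tag{5}$$

For $0\le j<l\le D$, put $c=20(l-j)-5$. Let $W=[-1,0]$ if $j=0$, and $W=[-1,1]$ otherwise. Given rationals $\alpha,\beta$, the *bridge* $(j,l)$ is the sum of the pair populations $(j',l,\tau_1)$ and $(j,l,\tau_2)$, where for $u\in W$

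$$\tau_1(c-5+u)=5(c-u)-u^2+\varepsilon(\alpha+\beta u),\qquad \tau_2(c+5+u)=5(c-u)+u^2.$$

The rational $\varepsilon>0$ is small enough that both functions are decreasing and at least $1$ on this range. Each is extended as a constant to the left, and linearly down to zero over one further unit to the right. The reason for this choice is the identity

$$(c-5+u)\big(5(c-u)-u^2\big)+(c+5+u)\big(5(c-u)+u^2\big)=10c^2.$$

Suppose prices are regular, $p_j\le\bar p_j$, $p_{j'}=p_j+10$, and $u=p_l-p_j-20(l-j)$ lies in $W$. By (5), the revenue of the bridge is then

$$\tau_1(0)\,p_{j'}+\tau_2(0)\,p_j+10c^2+\varepsilon(c-5+u)(\alpha+\beta u).\tag{6}$$

**Lemma 6.**

(a) *For every rational polynomial $h(\mathbf z)$ of degree at most two, one can compute a positive combination of bridges whose revenue at $\mathbf p(\mathbf z)$ is $h(\mathbf z)$ plus a rational constant. If $h$ is linear, bridges $(0,l)$ suffice.*

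(b) *At regular prices with $p_{0'}=10$, the revenue of the bridge $(0,l)$ with $\alpha=\beta=0$ depends only on $p_l$. It is constant on $[20l-1,20l]$. At distance $d$ from this interval, it is lower by at least $\min\{1,d\}$.*

**Proof:** (a) At standard prices, $u=z_j-z_l$. For each $1\le j<l\le D$, take a bridge with weight $1/\varepsilon$ and choose $\beta$ to match the coefficient of $z_jz_l$ in $h$. By (6), the remaining discrepancy is a sum of quadratics in single variables. For a bridge $(0,l)$, the first three terms of (6) are constant and $u=-z_l$. A suitable choice of $\alpha,\beta$ and the weight $1/\varepsilon$ therefore gives any quadratic in $z_l$, up to a constant.

(b) Dependence on $p_l$ alone follows from (5), and constancy from (6). To the left of the interval, the revenue has slope $\tau_1(0)+\tau_2(0)\ge1$. At distance $d\le1$ to the right, each of the two variable terms in (5) has the form $(t+d)(1-d)\tau(t)$ with $t\ge10$ and $\tau(t)\ge1$. This is at most $t\tau(t)-d$. For $d\ge1$ both terms vanish. ∎

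### 4.2 A prior with prescribed optimal prices

Let $S\subseteq\{1,\dots,D\}$. We use three disjoint classes of types.

- *Ordinary types* have $v_\star\le4$.
- *Top types* have $v_\star\in[H,H+1]$ and all other values in $[0,1]$.
- *Game types* of index $s\in S$ have $v_s=20s+1+g$ and $v_\star=H+1+g+x$, where $g\in[0,1]$ and $x\in(0,1)$. All their other values lie in $[0,1]$.

At $\mathbf p(\mathbf z)$, ordinary types never buy $\star$, and $\star$ is a best option for top types. A game type obtains utility $1+g+x$ from $\star$, utility $1+g+z_s$ from slot $s$, and at most zero from any other option. Thus $z_s$ is her threshold for the shared slot.

Let $\Pi_{\kappa,\kappa'}(\mathbf p)$ denote the revenue net of a cost $\kappa$ for each sale of $\star$ to a game type and a cost $\kappa'$ for each sale of $\star$ to a top type.

**Lemma 7.** *Given a rational quadratic $q$, one can compute a polyhedral prior on these three classes and a rational $\gamma>0$ with the following properties. The game types of each index have positive probability and are uniformly distributed. For all rational $\kappa\in[0,2]$ and $\kappa'\in[0,H-2]$:*

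(a) *There is a computable rational $C$ such that*
$$\Pi_{\kappa,\kappa'}(\mathbf p(\mathbf z))=C+\gamma\Big((\kappa-1)\sum_{s\in S}z_s-q(\mathbf z)\Big).$$

(b) *For every $\mathbf p$ there is a $\mathbf z$ with $\Pi_{\kappa,\kappa'}(\mathbf p)\le\Pi_{\kappa,\kappa'}(\mathbf p(\mathbf z))-\gamma d$. Here $d=1$ if $\mathbf p$ is not regular. Otherwise $d=\min\{1,\max_j|p_j-p_j(\mathbf z)|\}$, where $j$ ranges over $\star$ and the own slots.*

(c) *The maximum revenue subject to $p_\star=\infty$ is a computable rational number. It is attained by offering only own slots.*

**Proof:** We combine four populations.

1. In $\nu_1$, of mass one, $v_{0'}$ is uniform on $[10,11]$ and all other values are independently uniform on $[3,4]$.
2. $\nu_2$ is the sum of the bridges $(0,l)$, $1\le l\le D$, with $\alpha=\beta=0$.
3. $\nu_3$ contains a uniform population of top types of mass one. For each $1\le j\le D$, it contains a pair population on $(j,j')$ of mass one with $\xi$ uniform on $[10,11]$. It also contains bridges $(0,l)$ whose total revenue at standard prices is $\sum_jz_j$ plus a constant.
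4. $\nu_4$ contains a uniform population of mass one on the game types of each index $s$. Its revenue at standard prices is the quadratic $H(1-z_s)+(20s-z_s)z_s$. By Lemma 6(a), we add bridges so that the total revenue of $\nu_4$ at $\mathbf p(\mathbf z)$ is $-q(\mathbf z)-\sum_{s\in S}z_s$ plus a constant.

The prior is $\gamma(M_1\nu_1+M_2\nu_2+M_3\nu_3+\nu_4)$, where $\gamma$ normalizes the mass. The first three populations have constant net revenue at standard prices, and $\nu_4$ incurs the cost $\kappa\sum_{s\in S}(1-z_s)$. This proves (a).

*Choice of weights.* For any population $\nu$ one can compute a rational $L(\nu)$ such that its net revenues at $\mathbf p$ and $\mathbf p'$ differ by at most $L(\nu)\min\{1,\|\mathbf p-\mathbf p'\|_\infty\}$, for all the costs considered. Indeed, payments, costs, the density and the support are bounded. A type that changes her choice is within $2\|\mathbf p-\mathbf p'\|_\infty$ of indifference between two options, so such types lie in finitely many thin slabs. Set
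$$M_3=1+L(\nu_4),\quad M_2=1+L(M_3\nu_3+\nu_4),\quad M_1=1+L(M_2\nu_2+M_3\nu_3+\nu_4).$$
In the rest of the proof we omit the factor $\gamma$.

*Prices that are not regular.* A type in $\nu_1$ pays at most $4$ unless she buys $0'$. So the revenue of $\nu_1$ is at most

$$4+(p_{0'}-4)^+\operatorname{clip}(11-p_{0'})\ \le\ 10-\min\{1,|p_{0'}-10|\}.\tag{7}$$

If another slot costs less than $2$, she buys $0'$ only when $v_{0'}-p_{0'}>1$. The revenue is then at most $4+(p_{0'}-4)^+\operatorname{clip}(10-p_{0'})\le9$. If $p_{0'}<2$, (7) also gives the bound $9$. At standard prices the revenue is $10$. Thus moving from a vector that is not regular to any standard vector gains at least $M_1$ from $\nu_1$ and loses at most $M_1-1$ elsewhere.

*Regular prices.* Replace the revenue of $\nu_1$ by the right side of (7). This can only increase the objective, and it does not change it at standard prices. Now make three moves, each of which preserves regularity. We measure a move by its sup norm, truncated at $1$.

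(i) Set $p_{0'}=10$. If this move has length $d_1$, the first term of the objective gains $M_1d_1$ and the others lose at most $(M_1-1)d_1$.

(ii) Move each $p_j$, $1\le j\le D$, to the nearest point of $[20j-1,20j]$. If this move has length $d_2$, the second term gains at least $M_2d_2$ by Lemma 6(b). The first term is unchanged, and the others lose at most $(M_2-1)d_2$.

(iii) Set $p_{j'}=p_j+10$ for $1\le j\le D$, and set $p_\star=H$. For $t_0\ge2$ and every $t$,
$$t\cdot\operatorname{clip}(t_0+1-t)\le t_0-\min\{1,|t-t_0|\}.$$
Apply this to the pair populations on $(j,j')$ with $t=p_{j'}-p_j$ and $t_0=10$, and to the top types with $t=p_\star-\kappa'$ and $t_0=H-\kappa'$. The bridges $(0,l)$ are unaffected. So if this move has length $d_3$, the third term gains at least $M_3d_3$. The first two terms are unchanged, and the last loses at most $(M_3-1)d_3$.

Finally, raise the prices of the further slots to infinity, which does not change the objective. We have reached a standard vector and gained at least $d_1+d_2+d_3\ge d$. This proves (b).

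For (c), repeat the argument while keeping $p_\star=\infty$. The maximum is attained at a vector that is standard apart from $p_\star$. At such vectors, top types pay nothing, game types of index $s$ pay $p_s$, and ordinary types pay what they did before. The revenue is therefore a rational quadratic in $\mathbf z$. ∎

## 5 Revenue maximization with two bidders

Consider a uniform game $(S,T,P,Q)$. Let $q_1,q_2$ be the quadratics that Lemma 5 gives for $P$ and $Q$. Give the two bidders disjoint sets of own slots and one common slot $\star$. Each bidder regards all remaining slots as further slots. Apply Lemma 7 to $(q_1,S)$ with $H=15$ for bidder 1, and to $(q_2,T)$ with $H=10$ for bidder 2.

The number of slots needed is bounded in terms of the size of the game, and any larger number can be used. We write $(s,x)$ and $(t,y)$ for the indices and parameters of the two bidders' game types.

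### 5.1 A revenue bound

**Lemma 8.** *One can compute a rational $R$ such that $\mathrm{OPT}\le R$ and the following hold.*

(a) *If the game has a full solution, some mechanism has revenue $R$.*

(b) *If $\mathrm{OPT}=R$, the game has a solution.*

**Proof:** Define a multiplier $\lambda(\mathbf v_1,\mathbf v_2)$ for the shared slot.

| | bidder 2 ordinary | bidder 2 game | bidder 2 top |
|---|---|---|---|
| bidder 1 ordinary | 0 | 0 | 0 |
| bidder 1 game | 0 | 1 | 2 |
| bidder 1 top | 13 | 13 | 13 |

Let $\mathrm{pay}_i$ be the payment of bidder $i$. The revenue of a mechanism is

$$\sum_{i=1}^2\mathbb E\big[\mathrm{pay}_i-\lambda X_{i\star}\big]+\mathbb E\big[\lambda(X_{1\star}+X_{2\star})\big].\tag{8}$$

Conditional on the opponent's type, each term of the sum is a function of the prices offered to bidder $i$.

- For bidder 1 it is $\Pi_{0,13}$, $\Pi_{1,13}$ or $\Pi_{2,13}$, according as bidder 2 has an ordinary, game or top type.
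- For bidder 2 it is $\Pi_{0,0}$ or $\Pi_{1,2}$, according as bidder 1 has an ordinary or game type.
- If bidder 1 has a top type, every sale of $\star$ to bidder 2 costs $13$. Bidder 2 never values $\star$ above $13$, so withdrawing $\star$ cannot lower her net revenue. The maximum is then given by Lemma 7(c).

By Lemma 7, all six maxima are attained and are computable rationals. Let $R$ be the result of replacing each conditional term in (8) by its maximum, and the last term by $\mathbb E\lambda$. Let $\operatorname{gap}_i(\mathbf v_{-i})\ge0$ be the shortfall from the corresponding maximum. Then

$$R-\text{revenue}=\mathbb E\operatorname{gap}_1+\mathbb E\operatorname{gap}_2+\mathbb E\big[\lambda\,\mathbf 1[\star\text{ is unsold}]\big].\tag{9}$$

Hence $\mathrm{OPT}\le R$.

(a) We specify the prices. Against a game type $(t,y)$, offer bidder 1 the standard prices $\mathbf p(\mathbf z)$, where $\mathbf z$ is the zero of $q_1$ that the Borel section assigns to $\theta(t,y)$. Against a game type $(s,x)$, price for bidder 2 in the same way using $\eta(s,x)$. These prices have zero gap by Lemma 7(a) and (b).

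Against an ordinary type, use any standard maximizer. Against a top type of bidder 1, use the prices from Lemma 7(c). Against a top type of bidder 2, use a standard maximizer of $\Pi_{2,13}$ with $z_s=1$ for all $s\in S$. One exists because $\sum_{s\in S}z_s-q_1(\mathbf z)$ is nondecreasing in each $z_s$. Against a report outside the three classes, offer nothing.

Only $\star$ is offered to both bidders. We assign it as follows.

- If either bidder is ordinary, or either report is outside the three classes, at most one bidder can want $\star$. Each takes a best option, and a top type takes $\star$ whenever it is offered.
- If bidder 1 has a top type and bidder 2 has a game or top type, bidder 1 receives $\star$. It is not offered to bidder 2.
- If bidder 1 has a game type and bidder 2 has a top type, bidder 1 prefers her own slot because $x<1=z_s$. Bidder 2 receives $\star$.
- If both have game types, (3) says that one weakly prefers $\star$ and the other weakly prefers her own slot. We assign them accordingly.

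This mechanism is feasible and satisfies (1). All gaps vanish, and $\star$ is sold whenever $\lambda>0$. By (9), its revenue is $R$.

(b) Take mechanisms $\mathcal M_n$ with revenue at least $R-2^{-n}$. Summing (9) over $n$ gives two facts. For almost every game type, the opponent's gap tends to zero. For almost every pair of game types, $\star$ is sold for all large $n$.

For every row and every column, draw an infinite sequence of game types of that index, all independently. With probability one, both facts hold for all sampled types and pairs, and the parameters within each index are distinct and dense in $(0,1)$. Fix such a sample, and call these parameter sets $\mathcal X_s$ and $\mathcal Y_t$.

Against a game type we have $\kappa=1$. By Lemma 7, the gap is then at least $\gamma(d+q_i(\mathbf z))$ for some $\mathbf z$. So the prices offered against each sampled type are eventually regular. After passing to a diagonal subsequence, they converge on $\star$ and the own slots to some $\mathbf p(\mathbf z)$ with $q_i(\mathbf z)=0$. Projecting these limits defines $\theta(t,y)\in P$ and $\eta(s,x)\in Q$.

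Fix a sampled pair. One bidder, say bidder 1, receives $\star$ for infinitely many $n$ in the subsequence. She weakly prefers it to slot $s$, so in the limit $x\ge\theta_s(t,y)$. For large $n$, bidder 2 has positive utility for slot $t$ and negative utility for every slot other than $t$ and $\star$. She therefore receives $t$ whenever bidder 1 receives $\star$, and in the limit $y\le\eta_t(s,x)$. The other case is symmetric. Thus (3) holds. ∎

### 5.2 Undecidability

Given $\varphi$ and $\psi$, build the game of § 3.2, make it uniform by Lemma 2, and form the auction above. Lemmas 2, 4 and 8 give

$$A\cap B=\emptyset\ \Longrightarrow\ \mathrm{OPT}=R\text{ is attained},\qquad A\cap B\ne\emptyset\ \Longrightarrow\ \mathrm{OPT}<R.\tag{10}$$

The number of slots can be chosen to depend only on $r$ and $\Delta$.

**Proof of Theorem 1:** Let $K\subseteq\mathbb N$ be recursively enumerable but not recursive, and let the polynomial $\chi$ represent it as in (2). Given $n\in\mathbb N$, put
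$$\varphi(k_0,\dots,k_r)=\chi(n,k_1,\dots,k_r),\qquad\psi=0.$$
Then $B=\mathbb N$. Also $A=\mathbb N$ if $n\in K$, and $A=\emptyset$ otherwise. By (10), $\mathrm{OPT}\ge R$ exactly when $n\notin K$.

The priors and $R$ are computable from $n$. The same $r$ and $\Delta$, and hence the same $m$, serve for all $n$. Since the complement of $K$ is not recursively enumerable, both assertions follow. ∎

### 5.3 Optimal mechanisms that are not computable

**Proof of Theorem 2:** Let $A,B$ be disjoint, recursively enumerable and recursively inseparable. Represent them by polynomials $\varphi,\psi$ in the same variables. By (10), the resulting auction has $\mathrm{OPT}=R$, and this value is attained.

Let $\mathcal M$ be any optimal mechanism. The normalization in § 2 does not change its allocation, so we may assume it has the form (1). By (9), its gaps vanish almost everywhere. Thus, against almost every game type $\mathbf v_2$, bidder 1 faces regular prices that are standard on $\star$ and her own slots. Let $\vartheta(\mathbf v_2)$ be her threshold in row $G$.

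Apply the proof of Lemma 8(b) to the constant sequence $\mathcal M_n=\mathcal M$. With probability one, it produces a solution in which $\theta_G(*,y)=\vartheta(\mathbf v_2)$ at every sampled type of column $*$. By Lemmas 2 and 4, the right limit of this function is the function $G$ of a solution of (C1)–(C4). Moreover, $\vartheta(\mathbf v_2)$ lies between the left limit of $G$ at $y$ and $G(y)$.

Now apply Lemma 3(a) to the first two sampled types of column $*$, which are independent. For almost every pair $\mathbf v_2,\mathbf v_2'$ in this column with parameters $y<y'$ in the interior of $J(e)$, we obtain

$$\vartheta(\mathbf v_2')-\vartheta(\mathbf v_2)\ge\rho^e(y'-y)\ \text{ if }e\in A,\qquad \vartheta(\mathbf v_2')=\vartheta(\mathbf v_2)\ \text{ if }e\in B.\tag{11}$$

Let $a_e$ be the probability that bidder 1 receives $\star$, given that she is in row $G$ and that bidder 2 is in column $*$ with $y$ in the left half of $J(e)$. Define $a'_e$ in the same way for the right half. Since $x$ is uniform, each of these is one minus the conditional mean of $\vartheta$. Averaging (11) gives
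$$a_e-a'_e\ge\tfrac12\rho^e|J(e)|\ \text{ if }e\in A,\qquad a_e-a'_e=0\ \text{ if }e\in B.$$

Up to null sets, the conditioning events are products of rational polytopes with known positive rational probabilities. If $\mathcal M$ were computable, we could estimate $a_e-a'_e$ to within $\frac18\rho^e|J(e)|$. The set of $e$ for which the estimate exceeds $\frac14\rho^e|J(e)|$ would be recursive, would contain $A$, and would be disjoint from $B$. This is a contradiction. ∎

## 6 Conclusion

Incentive compatibility allows the boundary between two bidders to be an arbitrary monotone curve. With slot-dependent values, revenue maximization can impose linear relations on a family of these curves and on their inverses, and such relations express Diophantine equations. For two independent bidders with polyhedral priors, the exact optimal deterministic revenue therefore cannot be compared algorithmically with a rational number, and every optimal mechanism can be noncomputable.

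Several questions remain. We do not know the smallest number of slots for which the theorems hold. We also do not know whether they extend to lotteries, to identically distributed bidders, or to the slotted model of Iyengar and Kumar (2006), in which a type is one value and one cutoff. Finally, our argument leaves open whether the optimal deterministic revenue for polyhedral priors can always be approximated to a prescribed accuracy.
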